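# SIGNED TIERED MIXING: NEAR-MATCHING BOUNDS FOR ONE ROUND OF AVERAGING ON FIXED RELAY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relay networks let many weak devices average their models without a central server. Tiered Gossip Learning (TGL) redraws such a network every round. It shrinks disagreement by a factor of about $1/(b_{lr}b_{rr}b_{rl})$, where $b_{lr},b_{rr},b_{rl}$ are its push, gossip and pull budgets. We ask how close one round can bring the devices to their true average when the network is *fixed* and every relay hears from a vanishing fraction of them.

If each device pushes to $a$ relays, nonnegative weights cannot bring the relative squared error below about $1/(a(b_{rr}+1)b_{rl})$. Signed weights move the pull budget into the exponent: the optimal error is $(1+o(1))\,b_{rl}!/(ab_{rr})^{b_{rl}}$ as $b_{rr}\to\infty$ with $a,b_{rl}$ fixed. Without a gossip stage we determine the optimum exactly; for $a=b_{rl}=b$ it is $(2^b-1)^{-2}$. The matching lower bounds allow nonlinear, randomized protocols with unlimited messages. The constructions use high-dimensional expanders, send one model-sized message per edge, and preserve the average exactly. They need an offline design, and some relays have very large degree, although it does not grow with the network.

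## 1 INTRODUCTION

Devices that train a model together must repeatedly average their local copies. Federated Learning does this through one server (McMahan et al., 2017), and its hierarchical variant through a tree (Liu et al., 2020). Both average exactly, and both rely on a node that hears from everyone. Peer-to-peer learning has no such node, but a device that receives $k$ models is left with a relative squared error of order at least $1/k$.

Tiered Gossip Learning [TGL] places relays between the devices, which it calls leaves. Each relay averages $b_{lr}$ random leaves and sends the result to $b_{rr}$ random relays. Each leaf then averages $b_{rl}$ random relays. The central estimate of [TGL] is a product rule: the three contractions multiply, giving $\beta_{TGL}\le 1/(b_{lr}b_{rr}b_{rl})$. This requires new connections in every round. The sampling also perturbs the network average, which puts data heterogeneity into the leading term of TGL's convergence bound.

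A fixed network avoids this sampling, so it is natural to ask whether the product rule survives there and whether it is the best possible. We show that the push factor is largely lost, but that the remaining budgets can be used far more efficiently than any product rule suggests. The governing quantity is

$$\Gamma(s,b):=\sum_{t=1}^{\min\{s,b\}}\sqrt{\binom st\binom bt}, \tag{1}$$

where $s$ is the number of relays that one leaf's model can reach and $b$ is the number of relays from which a leaf pulls.

Our contributions concern fixed networks in which every relay hears from a vanishing fraction of the $n_l$ leaves.

1. We prove that every protocol has error at least $(1-o(1))\Gamma(s,b)^{-2}$. With $a$ pushes per leaf, one may take $s=a(b_{rr}+1)$.

2. We construct *Signed Tiered Mixing* (STM), which attains $(1+\varepsilon)\Gamma(s,b)^{-2}$ with $s=a\max\{b_{rr},1\}$ on arbitrarily large networks of bounded degree. For fixed $b$, a variant loses only a constant factor and has degrees polynomial in $s$.

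3. We show that both the signs and the structure are needed. Nonnegative weights on any fixed network are limited by a product rule, and so are arbitrary protocols on a frozen TGL network.

4. We show that, without gossip, error $\beta\to0$ costs $(1+o(1))\,n_l\log_2(1/\beta)$ edges. We also translate the error bounds into convergence rates for one local step per round.

## 2 BACKGROUND AND RELATED WORK

**Related Work.** TGL also appears under the name Hubs and Spokes Learning (Sharma et al., 2025), and it builds on Epidemic Learning (De Vos et al., 2023). For fixed $k$-regular graphs with uniform weights, the Alon–Boppana bound (Nilli, 1991) and Ramanujan graphs (Lubotzky et al., 1988) put the best one-round error near $4/k$. Later topologies improve the rate per edge or reach exact consensus over logarithmically many rounds (Ying et al., 2021; Song et al., 2022; Takezawa et al., 2023). Moshpit SGD averages along the axes of a grid in successive rounds (Ryabinin et al., 2021). Ren et al. (2026) compare static and dynamic relay activation for adding links to a given graph. Xiao and Boyd (2004) observed that negative weights can speed up averaging. We know of no earlier fixed, bounded-degree design whose error after two hops is exponentially small in the leaf degree.

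Our constructions use the high-dimensional expanders of Kaufman and Oppenheim (2018). Approximate versions of the decomposition of Efron and Stein (1981) on such complexes are due to Dikstein et al. (2018), Gur et al. (2022) and Bafna et al. (2022). Lemma A.3 below is known from this literature, in particular Dikstein and Dinur (2019) and Gur et al. (2022). Signed combinations of walks on these complexes appear in Alev et al. (2019). Our contribution is a combination that needs no global average, its implementation within TGL's budgets, and the matching lower bound.

**Background.** There are $n_l$ leaves and $n_r$ relays, and leaf $i$ holds $x^{(i)}\in\mathbb R^d$. A *fixed network* specifies push edges from leaves to relays, gossip edges between relays, and pull edges from relays to leaves. They are used once per round, in that order.

Let $U_k$ be the set of leaves that push to relay $k$ or to a relay that gossips to $k$. Let $\mathcal S_j$ be the set of relays from which leaf $j$ pulls, and put $N_j=\bigcup_{k\in\mathcal S_j}U_k$. A *protocol* gives leaf $j$ an output $y^{(j)}$. This may be any measurable function of $(x^{(i)})_{i\in N_j}$ and of a shared random seed independent of the models.

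**Mixing Error.** Write $\bar x$ for the average model and $\mathrm{CD}(x)=\frac1{n_l}\sum_i\|x^{(i)}-\bar x\|^2$ for the consensus distance. The *error* of a protocol is the least $\beta$ such that

$$\frac1{n_l}\sum_j\mathbb E\|y^{(j)}-\bar x\|^2\le\beta\,\mathrm{CD}(x)\qquad\text{for all }x. \tag{2}$$

The left side equals $\mathbb E\,\mathrm{CD}(y)+\mathbb E\|\bar y-\bar x\|^2$. We charge the second term because otherwise copying one model to everyone would count as perfect mixing. For protocols that preserve the average, $\beta$ is the worst-case consensus distance ratio. By Lemmas A.2 and A.3 of [TGL], resampled TGL has error at most $\beta_{TGL}+O(1/n_r)$.

**Communication Cost.** As in [TGL], a directed edge costs one unit. Our constructions send one vector in $\mathbb R^d$ along each edge, but a relay may send different vectors to different leaves.

## 3 DESIGN OF SIGNED TIERED MIXING (STM)

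We describe the case $s=ab_{rr}\ge b=b_{rl}$. Some relays also act as *cores*, and each core has one of $s$ colours. Every leaf has a label $(\omega,C)$. Here $\omega=(\omega_1,\dots,\omega_s)$ names one core of each colour, and $C$ is a set of $b$ colours.

**Stage 1: Leaf-to-Relay Push.** Leaves with the same label form groups of size $b_{lr}$. Each group pushes to $a$ relays of its own, which compute the group average.

**Stage 2: Relay-to-Relay Gossip.** These $a$ relays forward the group average to $\omega_1,\dots,\omega_s$, serving $b_{rr}$ cores each.

**Stage 3: Relay-to-Leaf Pull.** For a set $S$ of colours, let $M_S(\omega)$ be the average model of the leaves whose cores agree with $\omega$ on $S$. Core $\omega_c$ can compute $M_S(\omega)$ whenever $c\in S$. A leaf with label $(\omega,C)$ pulls from the cores $\omega_c$, $c\in C$, and outputs

$$y=\sum_{\emptyset\ne S\subseteq C}\kappa_{|S|}M_S(\omega),\qquad \kappa_t=\frac{(-1)^{t+1}}{\Gamma(s,b)}\sum_{r=t}^b\binom{b-t}{r-t}\theta_r,\qquad \theta_r=\sqrt{\binom sr\Big/\binom br}. \tag{3}$$

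---

**Algorithm 1** One round of STM

**Step 1: Push.** Each group sends its models to its $a$ relays.

**Step 2: Gossip.** These relays deliver the group average to the group's $s$ cores.

**Step 3: Pull.** Core $\omega_c$ sends a leaf labelled $(\omega,C)$ the sum of the terms of (3) with $\min S=c$. The leaf adds the $b$ vectors it receives.

---

For $s=b=3$, rule (3) reads

$$y=\tfrac17\big[4(M_1+M_2+M_3)-2(M_{12}+M_{13}+M_{23})+M_{123}\big].$$

Suppose $\omega$ ranges over a full three-dimensional grid. The models then split into their mean and orthogonal interactions of one, two and three coordinates. The rule keeps the mean and multiplies the interactions by $\frac17$, $-\frac17$ and $\frac17$. Its error is $1/49$, whereas the plain average $(M_1+M_2+M_3)/3$ has error $1/9$.

On a full grid, core degrees grow with $n_l$. We therefore let $\omega$ range over the faces of a bounded-degree high-dimensional expander, where the same calculation holds up to an arbitrarily small error.

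## 4 THEORETICAL ANALYSIS

**Assumption 4.1** (Fixed Budgets). The network is fixed. Each leaf pushes to at most $a\ge1$ relays, each relay gossips to at most $b_{rr}\ge0$ relays, and each leaf pulls from at most $b_{rl}\ge1$ relays.

**Assumption 4.2** (No Root). The quantity $\rho:=b_{rl}\max_k|U_k|/n_l$ is less than $1$.

Some such restriction is necessary, since a single server averages exactly. In bounded-degree networks, $\rho=O(1/n_l)$.

**Theorem 4.3** (Lower Bound). *Under Assumptions 4.1 and 4.2, every protocol has error*

$$\beta\ge\frac{(1-\rho)^2}{\Gamma\big(a(b_{rr}+1),\,b_{rl}\big)^2}.$$

**Theorem 4.4** (Construction). *Fix $a,b_{rl}\ge1$, $b_{rr}\ge0$ and $0<\varepsilon\le1$. Put $s=a\max\{b_{rr},1\}$ and $b=b_{rl}$. For each guarantee below, there are arbitrarily large networks satisfying Assumption 4.1 with a deterministic linear protocol that attains it. The protocol preserves the average and sends one vector per edge.*

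*(a) The error is at most $(1+\varepsilon)\Gamma(s,b)^{-2}$, and all degrees are at most $(2^{s+b}/\varepsilon)^{O((s+b)^3)}$.*

*(b) If $s\ge b$, the error is at most $(1+\varepsilon)\lfloor s/b\rfloor^{-b}$, and all degrees are at most $(2s/\varepsilon)^{O(b^4)}$.*

*If $b_{rr}\ge1$, one may also prescribe any $b_{lr}\ge1$, at the cost of a factor $b_{lr}$ in the degree bounds. Every relay then receives exactly $b_{lr}$ pushes, and $n_rb_{lr}=an_l$. The network has no more edges than TGL with the same $(n_l,n_r,b_{lr},b_{rr},b_{rl})$.*

Let $\beta^*(a,b_{rr},b_{rl})$ be the infimum of the errors attainable along sequences of networks that satisfy Assumption 4.1 and have $\rho\to0$.

**Corollary 4.5.** *We have*

$$\Gamma\big(a(b_{rr}+1),b_{rl}\big)^{-2}\le\beta^*(a,b_{rr},b_{rl})\le\Gamma\big(a\max\{b_{rr},1\},b_{rl}\big)^{-2}.$$

*In particular, $\beta^*(a,0,b)=\Gamma(a,b)^{-2}$ and $\beta^*(b,0,b)=(2^b-1)^{-2}$. For fixed $a,b_{rl}$ and $b_{rr}\to\infty$,*

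$$\beta^*(a,b_{rr},b_{rl})=(1+o(1))\frac{b_{rl}!}{(ab_{rr})^{b_{rl}}}.$$

Neither plain averaging nor a random network comes close to this when $b_{rl}\ge2$ and $b_{rr}$ is large. Let $\bar a$ be the average number of pushes per leaf. In TGL, $\bar a=n_rb_{lr}/n_l$.

**Theorem 4.6** (Limits of Averaging and of Random Networks).

*(a) Under Assumptions 4.1 and 4.2, suppose every output is a convex combination of the available models. The weights may be random but must not depend on the models. Then*

$$\beta\ge\frac{(1-\rho)^2}{\bar a\,(b_{rr}+1)\,b_{rl}}.$$

*(b) Draw one TGL network with fixed budgets and $n_l\ge n_r\to\infty$, and freeze it. With probability tending to one, every protocol on it has*

$$\beta\ge(1-o(1))\,\frac{n_l}{n_r}\cdot\frac1{b_{lr}(b_{rr}+1)b_{rl}}.$$

Freezing TGL therefore costs a factor of order at least $n_l/n_r$, whatever the nodes compute. The next result counts only edges and allows leaves to have different degrees.

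**Theorem 4.7** (Edge Cost without Gossip). *Suppose a fixed network has no gossip edges and $\tau n_l$ edges in total. If every relay receives from at most $n_l/(\tau+4)^2$ leaves, then every protocol has*

$$\beta\ge\frac{2^{-\tau}}{4(\tau+4)^2}.$$

For even $\tau$, Theorem 4.4(a) attains $(1+\varepsilon)(2^{\tau/2}-1)^{-2}$. In large bounded-degree networks without gossip, the optimal cost is thus $(1+o(1))\log_2(1/\beta)$ edges per leaf as $\beta\to0$. Nonnegative weights with uniform budgets need about $2/\sqrt\beta$ or more, by Theorem 4.6(a).

Finally, consider training under the assumptions of [TGL]. Each $f^{(i)}$ is $L$-smooth, and $F$ is their average. Stochastic gradients are unbiased and independent, with variance at most $\sigma^2$. Heterogeneity satisfies $\frac1{n_l}\sum_i\|\nabla f^{(i)}-\nabla F\|^2\le\mathcal H^2$. All leaves start at a point with optimality gap $\Delta_0$. In each round they take *one* SGD step of size $\gamma$ and then apply a fixed real mixing matrix $W$. Put

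$$\mathcal G_T=\frac1{n_lT}\sum_{t=0}^{T-1}\sum_{i}\mathbb E\|\nabla F(x_t^{(i)})\|^2.$$

**Theorem 4.8** (Convergence).

*(a) If $W$ preserves the average and has error $\beta\le1/4$, a suitable $\gamma$ gives*

$$\mathcal G_T=O\left(\sqrt{\frac{L\Delta_0\sigma^2}{n_lT}}+\sqrt[3]{\frac{L^2\beta\Delta_0^2(\sigma^2+\mathcal H^2)}{T^2}}+\frac{L\Delta_0}T\right).$$

*(b) If $W$ has error $\beta\le1$, then for every $T\ge2$ and $\gamma>0$, some noiseless instance has*

$$\mathcal G_T\ge\frac16\min\left\{L\Delta_0,\ \sqrt[3]{L^2\beta\Delta_0^2\mathcal H^2/T^2}\right\}.$$

Part (a) is the standard rate (Koloskova et al., 2020), which we verify because our weights are signed. For STM it removes the drift parameter $\beta'$ from TGL's bound and replaces $\beta_{TGL}$ by $(1+\varepsilon)\Gamma^{-2}$. Part (b) and Theorem 4.3 limit any further improvement of the heterogeneity term.

Appendix A states the lemmas, and Appendix B contains all proofs.

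## 5 EVALUATION

**Setup.** We ran no training experiments. Table 1 evaluates the bounds for four configurations from Table 2 of [TGL]. We keep the budgets and the ratio $n_l/n_r$, and let $n_l\to\infty$. STM needs networks far larger than those in TGL's experiments.

Table 1: Limiting one-round error.

| $(b_{lr},b_{rr},b_{rl})$ | $a$ | Resampled TGL, $\beta_{TGL}$ | Frozen TGL, lower bound | STM, $\varepsilon\to0$ | Fixed with $\rho\to0$, lower bound |
|---|---|---|---|---|---|
| $(10,5,1)$ | 2 | $1.99\cdot10^{-2}$ | $8.33\cdot10^{-2}$ | $1.00\cdot10^{-1}$ | $8.33\cdot10^{-2}$ |
| $(30,3,3)$ | 3 | $3.52\cdot10^{-3}$ | $2.78\cdot10^{-2}$ | $1.63\cdot10^{-3}$ | $8.21\cdot10^{-4}$ |
| $(20,10,4)$ | 4 | $1.25\cdot10^{-3}$ | $5.68\cdot10^{-3}$ | $2.95\cdot10^{-6}$ | $2.12\cdot10^{-6}$ |
| $(20,5,5)$ | 5 | $1.99\cdot10^{-3}$ | $6.67\cdot10^{-3}$ | $2.04\cdot10^{-6}$ | $9.47\cdot10^{-7}$ |

**Results.** In the first row, with a single pull, resampling beats every fixed network covered by Theorem 4.3. In the last two rows, STM improves on $\beta_{TGL}$ by more than two orders of magnitude with no additional edges.

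## 6 DISCUSSION

On a fixed network, the product rule describes plain averaging, while the quantity $\Gamma$ describes arbitrary protocols. The gain comes from relays whose inputs overlap. These overlaps let a leaf cancel, by inclusion–exclusion, the biases of the groups it hears from.

The gain has costs. STM concentrates incoming gossip and outgoing pulls on its cores, two loads that TGL's budgets do not limit. Some concentration is necessary to beat $\beta_{TGL}$ by more than a constant factor (Remark B.1). Our lower bounds do not apply to resampled networks, which could also exploit such loads. STM needs no coordinator while running, but its labels are assigned in advance, and we prove no fault tolerance.

Two questions remain open. One is the gap between $ab_{rr}$ and $a(b_{rr}+1)$ in Corollary 4.5. The other is the optimal error when gossip in-degrees are also limited to $b_{rr}$.

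## A APPENDIX - PROOF SKETCH

The lower bounds place an independent Gaussian shift on every intersection of the sets $U_k$. Inclusion–exclusion combines these shifts into one that changes the average but is invisible to a given leaf (Lemma A.1).

For the constructions, conditional averages on the Kaufman–Oppenheim complexes nearly commute (Fact A.2 and Lemma A.3). This yields two mixing matrices (Lemmas A.4 and A.5), which Lemma A.6 implements on tiered networks.

It suffices to treat scalar models, since the lower bounds use one coordinate and the constructions act coordinatewise. Functions on a finite set carry the $L^2$ norm of the uniform probability measure. We write $J$ for the operator that replaces a function by its mean.

### A.1 All Lemmas

**Lemma A.1** (Hidden Direction). *Let $x=\sum_\alpha z_\alpha\phi_\alpha$ be a finite sum, with fixed $\phi_\alpha\in\mathbb R^{n_l}$ and independent $z_\alpha\sim\mathcal N(0,v_\alpha)$, $v_\alpha>0$. Suppose $w=\sum_\alpha c_\alpha\phi_\alpha$ is nonzero and vanishes on a set $N$ of leaves. Then every function $y$ of $(x^{(i)})_{i\in N}$ and an independent seed satisfies*

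$$\mathbb E(y-\bar x)^2\ge\frac{\bar w^2}{\sum_\alpha c_\alpha^2/v_\alpha}.$$

The following is the only substantial external result that we use.

**Fact A.2** (Kaufman and Oppenheim, 2018; see also Harsha and Saptharishi, 2019). *Let $q\ge3$, let $p\ge4q^2$ be prime, and let $u>q$. Inside $\mathrm{SL}_q(\mathbb F_p[z]/(z^u))$, define*

$$H_c=\{\mathrm{Id}+(\alpha z+\alpha')e_{c,c+1}:\alpha,\alpha'\in\mathbb F_p\},\qquad c\in[q],$$

*with indices modulo $q$. For $S\subseteq[q]$, put $K_S=\langle H_c:c\notin S\rangle$. Write $G=K_\emptyset$ and $K_c=K_{\{c\}}$.*

*(i) $K_S=\bigcap_{c\in S}K_c$ for nonempty $S$, $|K_c|\le p^{q^3}$, and $|G|\to\infty$ as $u\to\infty$.*

*(ii) The complex with top faces $\{gK_1,\dots,gK_q\}$, $g\in G$, is a one-sided local spectral expander in the following sense. Take $R\subseteq[q]$ with $|R|\le q-2$ and a coset $g_0K_R$. Choose $g$ uniformly in that coset and distinct $c,c'$ uniformly outside $R$. The weighted graph with random edge $(gK_c,gK_{c'})$ has second-largest normalized eigenvalue at most $1/(\sqrt p-q+2)$.*

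Let $P_Sf(g)$ be the average of $f$ over $gK_S$. By (i), this is the conditional expectation given $(gK_c)_{c\in S}$. Thus $P_\emptyset=J$ and $P_{[q]}=\mathrm{Id}$. Define

$$E_R=\sum_{S\subseteq R}(-1)^{|R\setminus S|}P_S,\qquad\text{so that}\qquad P_S=\sum_{R\subseteq S}E_R.$$

Each $E_R$ is self-adjoint, and $E_R\mathbf 1=0$ for $R\ne\emptyset$.

**Lemma A.3** (Near Orthogonality). *With $\eta=q^3/\sqrt p$, for all $S,S',R,R'\subseteq[q]$,*

$$\|P_SP_{S'}-P_{S\cap S'}\|\le\eta,\qquad \|E_RE_{R'}-\mathbb 1_{R=R'}E_R\|\le2^{|R|+|R'|}\eta.$$

An *$(s,b,D,\beta)$-design* consists of a finite set $\Omega$ of labels, a real $\Omega\times\Omega$ matrix $W$, and sets of cores $I(\xi)$ and $O(\xi)$ for each $\xi\in\Omega$. We require:

- $|I(\xi)|\le s$ and $|O(\xi)|\le b$;
- each core lies in $I(\xi)\cup O(\xi)$ for at most $D$ labels;
- $W$ has unit row and column sums, and $\|W-J\|^2\le\beta$;
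- $W_{\xi\xi'}=0$ whenever $O(\xi)\cap I(\xi')=\emptyset$.

**Lemma A.4** (Optimal Designs). *For $s,b\ge1$ and $0<\varepsilon\le1$, there are arbitrarily large designs with $\beta=(1+\varepsilon)\Gamma(s,b)^{-2}$ and $D=(2^{s+b}/\varepsilon)^{O((s+b)^3)}$.*

**Lemma A.5** (Polynomial Degrees). *For $s\ge b\ge1$ and $0<\varepsilon\le1$, there are arbitrarily large designs with $\beta=(1+\varepsilon)\lfloor s/b\rfloor^{-b}$ and $D=(2s/\varepsilon)^{O(b^4)}$.*

**Lemma A.6** (Implementation). *An $(s,b,D,\beta)$-design gives a deterministic, linear, average-preserving protocol of error at most $\beta$, with one vector per edge, on each of the following networks:*

*(a) a network without gossip, with $a=s$, $b_{rl}=b$ and degrees at most $\max\{2D,s+b\}$;*

*(b) for any factorization $s=ab_{rr}$ and any $b_{lr}\ge1$, a network with these budgets, $b_{rl}=b$, $n_rb_{lr}=an_l$ and degrees at most $4(s+b)b_{lr}D$.*

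*Both networks have at least $|\Omega|$ leaves.*

## B COMPLETE PROOF

For a set $S$ of relays, write $U_S=\bigcap_{k\in S}U_k$, with $U_\emptyset$ the set of all leaves. For every leaf $j$,

$$\sum_{S\subseteq\mathcal S_j}(-1)^{|S|}\mathbf 1_{U_S}=\prod_{k\in\mathcal S_j}(\mathbf 1-\mathbf 1_{U_k})=\mathbf 1-\mathbf 1_{N_j}. \tag{4}$$

### B.1 Proof of Theorem 4.3

Put $s=a(b_{rr}+1)$, $b=b_{rl}$ and $\Gamma=\Gamma(s,b)$. Each leaf lies in at most $s$ of the sets $U_k$, so $U_S=\emptyset$ when $|S|>s$. Let

$$x=\sum_{|S|\le\min\{s,b\}}z_S\mathbf 1_{U_S}.$$

The $z_S$ are independent centred Gaussians of variance $v_{|S|}$, where $v_0>0$ is arbitrary and $v_t=\sqrt{\binom bt/\binom st}$ for $t\ge1$.

A leaf lies in $U_S$ for at most $\binom st$ sets $S$ of size $t$. Since the mean minimizes the average squared distance,

$$\mathbb E\,\mathrm{CD}(x)\le\frac1{n_l}\sum_i\mathbb E(x^{(i)}-z_\emptyset)^2\le\sum_{t\ge1}\binom stv_t=\Gamma.$$

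For leaf $j$, the vector (4) vanishes on $N_j$ and has mean at least $1-\rho$. All its nonzero terms occur in $x$. Lemma A.1 gives

$$\mathbb E(y^{(j)}-\bar x)^2\ge\frac{(1-\rho)^2}{1/v_0+\sum_{t\ge1}\binom bt/v_t}=\frac{(1-\rho)^2}{1/v_0+\Gamma},$$

where the sums run over $t\le\min\{s,b\}$. Take the expectation of (2) over $x$ and let $v_0\to\infty$. This gives $\beta\Gamma\ge(1-\rho)^2/\Gamma$. $\square$

*Remark B.1.* Suppose $|N_j|\le N<n_l$ for all $j$. Run the same argument with $x=z_0\mathbf 1+\sum_iz_i\mathbf 1_{\{i\}}$, where the $z_i$ have unit variance and the variance of $z_0$ tends to infinity. It gives the counting bound $\beta\ge(1-N/n_l)^2/N$. If every relay receives at most $b_{lr}$ pushes and $b_{rr}$ gossip messages, one may take $N=b_{lr}(b_{rr}+1)b_{rl}$.

### B.2 Proofs of Theorem 4.4 and Corollary 4.5

Apply Lemma A.6 to the designs of Lemmas A.4 and A.5. Use part (a) when $b_{rr}=0$ and part (b) otherwise, taking $b_{lr}=1$ unless another value is prescribed. This proves Theorem 4.4.

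These networks have bounded degree, so $\rho\to0$. Letting $\varepsilon\to0$ and applying Theorem 4.3 gives the two bounds on $\beta^*$. Finally, $\Gamma(b,b)=2^b-1$. For fixed $b$ and $s\to\infty$, the term $t=b$ dominates (1), so $\Gamma(s,b)^2=(1+o(1))s^b/b!$. $\square$

### B.3 Proof of Theorem 4.6

Each push edge contributes to at most $b_{rr}+1$ sets $U_k$. Let $x=z_0\mathbf 1+\sum_kz_k\mathbf 1_{U_k}$, where the $z_k$ are independent standard Gaussians. Whatever $z_0$ is,

$$\mathbb E\,\mathrm{CD}(x)\le\frac1{n_l}\sum_k|U_k|\le\bar a(b_{rr}+1). \tag{5}$$

**(a)** Take $z_0=0$ and condition on the weights. Let $w_j(U)$ be the total weight that leaf $j$ gives to $U$. The weights are nonnegative and supported on $N_j$, so $\sum_{k\in\mathcal S_j}w_j(U_k)\ge1$. By Cauchy–Schwarz over $k\in\mathcal S_j$,

$$\mathbb E(y^{(j)}-\bar x)^2=\sum_k\Big(w_j(U_k)-\frac{|U_k|}{n_l}\Big)^2\ge\frac{(1-\rho)^2}{b_{rl}}.$$

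Combine this with (2) and (5).

**(b)** Call leaf $j$ *good* if the sets $U_k$, $k\in\mathcal S_j$, are pairwise disjoint and $|N_j|\le\sqrt{n_l}$.

Let $\mathcal A_k$ consist of relay $k$ and the relays that gossip to it. Then $|\mathcal A_k|-1$ is binomial with mean $b_{rr}$. For $k\ne k'$, a union bound shows that $\mathcal A_k$ and $\mathcal A_{k'}$ meet with probability $O(1/n_r)$. Independently of the gossip edges, two distinct relays sample a common leaf with probability at most $b_{lr}^2/n_l$. Since $\mathbb E[|\mathcal A_k||\mathcal A_{k'}|]=O(1)$, the sets $U_k$ and $U_{k'}$ meet with probability $O(1/n_r)$.

Also $\mathbb E|N_j|=O(1)$. Each leaf is therefore good with probability $1-o(1)$. By Markov's inequality, with probability tending to one, a $1-o(1)$ fraction of the leaves is good.

Fix such a network, and let $z_0$ be an independent centred Gaussian of variance $v_0$. For a good leaf, only the terms with $|S|\le1$ in (4) are nonzero. Lemma A.1 gives

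$$\mathbb E(y^{(j)}-\bar x)^2\ge\frac{(1-n_l^{-1/2})^2}{1/v_0+b_{rl}}.$$

Average over the good leaves, use (5) with $\bar a=n_rb_{lr}/n_l$, and let $v_0\to\infty$. $\square$

### B.4 Proof of Theorem 4.7

Let $\bar a$ and $\bar b$ be the average push and pull degrees, so that $\bar a+\bar b=\tau$. Put $s=\lfloor\bar a\rfloor+1$ and $b=\lfloor\bar b\rfloor+1$. Then

$$s+b\le\tau+2,\qquad4(s+1)(b+1)\le(\tau+4)^2.$$

By Markov's inequality, the set $Y$ of leaves with at most $s$ pushes has density $\alpha\ge1/(s+1)$. Likewise, at least a $1/(b+1)$ fraction of the leaves has at most $b$ pulls.

Let $x=\sum_Sz_S\mathbf 1_{U_S\cap Y}$, summed over all sets of relays, with independent standard Gaussian coefficients. A leaf of $Y$ lies in at most $2^s$ sets $U_S$, so $\mathbb E\,\mathrm{CD}(x)\le\alpha2^s$.

If leaf $j$ has at most $b$ pulls, then $|N_j|/n_l\le b/(\tau+4)^2\le\alpha/2$. Multiply (4) by $\mathbf 1_Y$ and apply Lemma A.1 to get $\mathbb E(y^{(j)}-\bar x)^2\ge\alpha^2/(4\cdot2^b)$. Hence

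$$\beta\ge\frac{\alpha}{4(b+1)2^{s+b}}\ge\frac1{(\tau+4)^2\,2^{\tau+2}}.\qquad\square$$

### B.5 Proof of Theorem 4.8

A finite error implies $W\mathbf 1=\mathbf 1$.

**(a)** Let $C_t=\mathbb E\,\mathrm{CD}(x_t)$ and $\gamma\le1/(2L)$. Comparing the stochastic gradients $g_t^{(i)}$ with $\nabla F(\bar x_t)$ gives $\mathbb E\,\mathrm{CD}(g_t)\le\sigma^2+2L^2C_t+2\mathcal H^2$. Hence

$$C_{t+1}\le\beta\big(2C_t+2\gamma^2\mathbb E\,\mathrm{CD}(g_t)\big)\le3\beta C_t+4\beta\gamma^2(\sigma^2+\mathcal H^2).$$

Since $C_0=0$ and $3\beta\le3/4$, we get $C_t\le16\beta\gamma^2(\sigma^2+\mathcal H^2)$.

The average obeys $\bar x_{t+1}=\bar x_t-\gamma\bar g_t$. The conditional mean of $\bar g_t$ is within squared distance $L^2\mathrm{CD}(x_t)$ of $\nabla F(\bar x_t)$, and its conditional variance is at most $\sigma^2/n_l$. Smoothness therefore yields

$$\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar x_t)-\frac\gamma2\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{\gamma L^2}2C_t+\frac{L\gamma^2\sigma^2}{2n_l}.$$

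Sum over $t$ and use $\|\nabla F(x_t^{(i)})\|^2\le2\|\nabla F(\bar x_t)\|^2+2L^2\|x_t^{(i)}-\bar x_t\|^2$. This gives

$$\mathcal G_T\le\frac{4\Delta_0}{\gamma T}+\frac{2L\gamma\sigma^2}{n_l}+64L^2\beta\gamma^2(\sigma^2+\mathcal H^2).$$

Take $\gamma$ to be the least of $1/(2L)$, $\sqrt{n_l\Delta_0/(TL\sigma^2)}$ and $\sqrt[3]{\Delta_0/(TL^2\beta(\sigma^2+\mathcal H^2))}$.

**(b)** Choose $h\in\mathbb R^{n_l}$ with mean zero, $\|h\|=\mathcal H$ and $\|Wh\|^2=\beta\mathcal H^2$. For $0<\mu\le L$, let

$$f^{(i)}(u,w)=\tfrac L2u^2-h_iu+\tfrac\mu2w^2,$$

started at $u=0$ and $w_0=\sqrt{2\Delta_0/\mu}$. All leaves share the value $w_t=(1-\gamma\mu)^tw_0$.

If $\gamma>2/L$, take $\mu=L$. Then $|w_t|\ge w_0$ and $\mathcal G_T\ge2L\Delta_0$.

Otherwise take $\mu=\min\{L,1/(2\gamma T)\}$. Then $w_t\ge w_0/2$ for $t<T$, so this coordinate contributes at least $\mu\Delta_0/2$ to $\mathcal G_T$. This finishes the proof if $\mu=L$.

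The vector $u_t$ of first coordinates satisfies $\gamma Wh=u_{t+1}-(1-\gamma L)Wu_t$. Splitting a vector into its mean and the remainder shows that $\|W\|^2\le1+\beta\le2$. Hence $\gamma^2\beta\mathcal H^2\le2\|u_{t+1}\|^2+4\|u_t\|^2$. Summing over $0\le t\le T-2$ and including the $w$ coordinate gives

$$\mathcal G_T\ge\frac{\Delta_0}{4\gamma T}+\frac{L^2\gamma^2\beta\mathcal H^2}{12}\ge\sqrt[3]{\frac{L^2\beta\Delta_0^2\mathcal H^2}{192\,T^2}}.$$

Since $192<6^3$, the claim follows. $\square$

### B.6 Proof of Lemma A.1

This is the usual Gaussian-prior argument. Write $z_\alpha=\sqrt{v_\alpha}\,g_\alpha$, with $g$ a standard Gaussian vector. Put $u_\alpha=c_\alpha/\sqrt{v_\alpha}$ and $\ell^2=\sum_\alpha u_\alpha^2$. Decompose $g=g^\perp+\zeta u/\ell$, where $\zeta\sim\mathcal N(0,1)$ is independent of $g^\perp$.

Then $x=x^\perp+\zeta w/\ell$, with $x^\perp$ a function of $g^\perp$. Since $w$ vanishes on $N$, the difference $y-\overline{x^\perp}$ is independent of $\zeta$. Therefore

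$$\mathbb E(y-\bar x)^2=\mathbb E\big(y-\overline{x^\perp}-\zeta\bar w/\ell\big)^2\ge\bar w^2/\ell^2.\qquad\square$$

### B.7 Proof of Lemma A.3

Fix $R$, distinct $c,c'\notin R$, and a coset of $K_R$. Put $k=q-|R|$. Let $\varphi$ and $\varphi'$ be functions of $gK_c$ and $gK_{c'}$, each with mean zero and variance one on the coset.

On the graph of Fact A.2(ii), consider the function that equals $\varphi$ on colour $c$, equals $\varphi'$ on colour $c'$, and vanishes elsewhere. It has mean zero and squared norm $2/k$. Its expected product across a random edge is $2\mathbb E[\varphi\varphi']/(k(k-1))$. Hence

$$\mathbb E[\varphi\varphi']\le\frac{k-1}{\sqrt p-q+2}\le\eta_0:=\frac{2q}{\sqrt p}.$$

Averaging over cosets with Cauchy–Schwarz gives

$$\|P_{R\cup\{c\}}P_{R\cup\{c'\}}-P_R\|=\|(P_{R\cup\{c\}}-P_R)(P_{R\cup\{c'\}}-P_R)\|\le\eta_0.$$

We now prove $\|P_SP_{S'}-P_{S\cap S'}\|\le|S\setminus S'|\,|S'\setminus S|\,\eta_0$ by induction on $|S\triangle S'|$. The left side is zero if the sets are nested, and the case of two singleton differences was just treated. Taking adjoints if necessary, assume $|S'\setminus S|\ge2$. Pick $c\in S'\setminus S$ and put $R=S\cap S'$. Then

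$$P_SP_{S'}-P_R=P_S\big(P_{S\cup\{c\}}P_{S'}-P_{R\cup\{c\}}\big)+\big(P_SP_{R\cup\{c\}}-P_R\big).$$

By induction, the two terms have norms at most $|S\setminus S'|(|S'\setminus S|-1)\eta_0$ and $|S\setminus S'|\eta_0$. This completes the induction, and $q^2\eta_0/4\le\eta$ gives the first inequality.

For the second, expand $E_RE_{R'}$ into its $2^{|R|+|R'|}$ signed products $P_SP_{S'}$. Replace each product by $P_{S\cap S'}=\sum_{Q\subseteq S\cap S'}E_Q$, at cost at most $\eta$. Since $\sum_{S:\,Q\subseteq S\subseteq R}(-1)^{|R\setminus S|}=\mathbb 1_{Q=R}$, the resulting sum is $\mathbb 1_{R=R'}E_R$. $\square$

### B.8 Proof of Lemma A.4

Transposing $W$ and exchanging $I$ with $O$ exchanges $s$ with $b$. Since $\Gamma$ is symmetric, we may assume $s\ge b$.

Apply Fact A.2 with $q=s+b+1$ and the least prime $p\ge(2\cdot18^qq^3/\varepsilon)^2$. Then $2\cdot18^q\eta\le\varepsilon$. The labels are the pairs $(g,C)$ with $g\in G$, $C\subseteq[s]$ and $|C|=b$. Set

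$$I(g,C)=\{gK_c:c\in[s]\},\qquad O(g,C)=\{gK_c:c\in C\}.$$

Each core occurs for at most $2^qp^{q^3}$ labels. By Bertrand's postulate, this is within the stated bound on $D$.

Given $x:\Omega\to\mathbb R$, let $f(g)$ be the average of $x(g,C)$ over $C$. With $\theta_r$ as in (3) and $\Gamma=\Gamma(s,b)$, define

$$(Wx)(g,C)=\bar x+\frac1\Gamma\sum_{\emptyset\ne R\subseteq C}(-1)^{|R|+1}\theta_{|R|}\,(E_Rf)(g). \tag{6}$$

Each $E_R$ here annihilates constants and has mean-zero range. So $W$ has unit row and column sums.

**Support.** The coefficient of $P_\emptyset f=\bar x$ in $E_Rf$ is $(-1)^{|R|}$. Its total coefficient in (6) is therefore

$$1-\frac1\Gamma\sum_{r=1}^b\binom br\theta_r=0.$$

What remains is $\sum_{\emptyset\ne S\subseteq C}\kappa_{|S|}P_Sf(g)$, which is rule (3). For $c\in S$, the term $P_Sf(g)$ involves only labels $(g',C')$ with $g'K_c=gK_c$. This core lies in $O(g,C)\cap I(g',C')$, as required.

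**Norm.** Let $\|x\|\le1$, so that $\|f\|\le1$. Expand the square of the sum in (6) and apply Lemma A.3. Using $\theta_r^2\le2^q$ and $\sum_{R,R'}2^{|R|+|R'|}\le9^q$, we obtain

$$\Gamma^2\|Wx-Jx\|^2\le\sum_{\substack{R\subseteq[s]\\1\le|R|\le b}}\theta_{|R|}^2\Pr_C[R\subseteq C]\,\langle f,E_Rf\rangle+18^q\eta.$$

Here $\Pr_C[R\subseteq C]=\binom b{|R|}/\binom s{|R|}=\theta_{|R|}^{-2}$, so every coefficient in the sum equals one.

Over all $R\subseteq[q]$, the quantities $\langle f,E_Rf\rangle$ sum to $\|f\|^2\le1$. By Lemma A.3, each omitted term is at least $\|E_Rf\|^2-4^{|R|}\eta\ge-4^{|R|}\eta$. Consequently

$$\Gamma^2\|W-J\|^2\le1+5^q\eta+18^q\eta\le1+\varepsilon.$$

Letting $u\to\infty$ in Fact A.2 gives arbitrarily large designs. $\square$

### B.9 Proof of Lemma A.5

Put $m=\lfloor s/b\rfloor$, $q=2b+1$ and $A=\{1,3,\dots,2b-1\}$. Apply Fact A.2 with the least prime $p\ge(3q^34^bm^b/\varepsilon)^2$. Then $m\le p$ and $3\cdot4^b\eta\le\varepsilon m^{-b}$.

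The groups $H_c$, $c\in A$, act on disjoint $2\times2$ blocks, so they commute. Each is isomorphic to $\mathbb F_p^2$. Within them we use the two-point sampling of Chor and Goldreich (1989).

A label is $\xi=(g,(h_c)_{c\in A})$ with $g\in G$ and $h_c\in H_c$. For $l\in\{0,\dots,m-1\}^A$, put $g_l(\xi)=g\prod_{c\in A}h_c^{l_c}$. The factors other than $h_c^{l_c}$ lie in $K_c$, so $g_l(\xi)K_c=gh_c^{l_c}K_c$. Define

$$I(\xi)=\{gh_c^{\,r}K_c:c\in A,\ 0\le r<m\},\qquad O(\xi)=\{gK_c:c\in A\}.$$

Then $|I(\xi)|\le s$ and $|O(\xi)|=b$. Each core occurs for at most $mp^{2b+q^3}=(2s/\varepsilon)^{O(b^4)}$ labels.

For $\varphi:G\to\mathbb R$, let $(V\varphi)(\xi)$ be the average of $\varphi(g_l(\xi))$ over $l$. Each $g_l(\xi)$ is uniform on $G$ when $\xi$ is uniform, so $V\mathbf 1=\mathbf 1$ and $V^*\mathbf 1=\mathbf 1$. Define

$$(Wx)(\xi)=\bar x+(-1)^{b+1}(E_AV^*x)(g).$$

As before, $W$ has unit row and column sums.

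**Support.** The term $P_\emptyset$ in $E_A$ cancels $\bar x$. For $c\in S\subseteq A$, the value $(P_SV^*x)(g)$ involves only labels $\xi'$ with $g_l(\xi')\in gK_c$ for some $l$. For these labels, $gK_c\in O(\xi)\cap I(\xi')$.

**Norm.** We have $\|W-J\|=\|E_AV^*\|=\|VE_A\|$. Fix $l,l'$ and put $Q=[q]\setminus\{c\in A:l_c\ne l'_c\}$.

If $l_c\ne l'_c$, then $h_c^{l'_c-l_c}$ is uniform in $H_c$, because $m\le p$. Also, $g_l$ is independent of $(h_c)_{c\in A}$. Given $g_l$, the element $g_{l'}$ is therefore uniform in $g_lK_Q$. Hence

$$\mathbb E_\xi[\varphi(g_l)\varphi(g_{l'})]=\|P_Q\varphi\|^2.$$

Suppose $l\ne l'$. Then $Q$ misses an element of $A$, so $\sum_{S\subseteq A}(-1)^{|A\setminus S|}P_{Q\cap S}=0$. Lemma A.3 gives $\|P_QE_A\|\le2^b\eta$.

The same lemma gives $\|E_A\|^2\le\|E_A\|+4^b\eta$. This implies $\|E_A\|\le1+4^b\eta$, and hence $\|E_A\|^2\le1+2\cdot4^b\eta$.

The pairs with $l=l'$ form a fraction $m^{-b}$ of all pairs. Averaging over $l,l'$ with $\varphi=E_A\psi$ and $\|\psi\|=1$ yields

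$$\|VE_A\|^2\le m^{-b}(1+2\cdot4^b\eta)+4^b\eta^2\le m^{-b}+3\cdot4^b\eta\le(1+\varepsilon)m^{-b}.$$

Again let $u\to\infty$. $\square$

### B.10 Proof of Lemma A.6

Assign each nonzero entry $W_{\xi\xi'}$ to one core in $O(\xi)\cap I(\xi')$.

**(a)** Use one leaf per label and one relay per core. Leaf $\xi$ pushes to $I(\xi)$ and pulls from $O(\xi)$. Each core sends $\xi$ the sum of the terms $W_{\xi\xi'}x(\xi')$ assigned to it. Their total is $(Wx)(\xi)$. Since $(W-J)\mathbf 1=0$, we have $\|Wx-Jx\|^2\le\beta\,\mathrm{CD}(x)$.

**(b)** For each label, create $s+b$ groups of $b_{lr}$ leaves. Give each group $a$ relays of its own, to which all its leaves push. Then $n_rb_{lr}=an_l$. At most $(s+b)|\Omega|\le n_r$ cores are in use, so we can place them on distinct relays.

The $a$ relays of a group with label $\xi$ divide $I(\xi)$ among themselves. Each sends the group average to at most $b_{rr}$ cores, omitting any message to itself. Every core in $I(\xi)$ then knows $\hat x(\xi)$, the average over all leaves with label $\xi$. As in (a), each leaf with label $\xi$ obtains $(W\hat x)(\xi)$ by pulling from $O(\xi)$.

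All labels have equally many leaves. So $\hat x$ has mean $\bar x$ and $\mathrm{CD}(\hat x)\le\mathrm{CD}(x)$. The protocol therefore preserves the average and has error at most $\beta$. Each relay has degree at most $b_{lr}+b_{rr}+(s+b)D(1+b_{lr})\le4(s+b)b_{lr}D$, and each leaf has degree at most $a+b$. $\square$
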